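# ON THE LEAST NUMBER OF OBSERVATIONS IN CLASSIFICATION: FIRST-ORDER ASYMPTOTICS FOR ARBITRARY SETS OF DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of finitely many decisions is to be made from independent observations on finitely many populations, with error probability at most α. We determine, to first order as α → 0, how many observations are needed. The sample space and the sets of possible distributions are arbitrary.

Firstly, we consider sequential rules, which may choose the population to be sampled next. For every classifiable problem, the least expected sample size at a given vector of distributions is given by Chernoff's formula with one correction. The competing hypothesis must be replaced by the closure, in the topology of Le Cam and Schwartz, of the set of measures lying below its members. One family of rules attains this value simultaneously on any prescribed set that is separable in total variation. Examples show that neither the correction nor the separability can be omitted.

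Secondly, we consider fixed samples taken in given proportions. The minimax error exponent always exists. It is the supremum of the radii for which the Kullback–Leibler neighborhoods of the hypotheses are finitely distinguishable in the sense of Hoeffding and Wolfowitz.

As an application, classification between two distinct but otherwise unknown distributions on a countably generated space requires asymptotically log(1/α)/C observations on average. Here C is the capacity of the binary-input channel formed by the two distributions.

## Introduction

In a classification problem, a population is to be matched with one of several alternatives whose distributions are known only through samples. A. Kinderman [15], building on W. Hoeffding and J. Wolfowitz [12], asked when this can be done with arbitrarily small error. He showed that on a Euclidean space a sequential rule exists whenever the alternatives are distinct. He gave sufficient conditions for fixed samples and for matching up to an equivalence relation. He also began the study of efficiency, finding the value 8/9 for one normal-theory rule relative to another. This leaves the question of how few observations a classifiable problem can be solved with.

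For sequential rules the classical answer is due to H. Chernoff [4]. If the true distributions are $F=(F_0,\dots,F_p)$, and $\mathcal H$ is the set of vectors that call for a different decision, it is $\log(1/\alpha)$ divided by

$$\sup_w\ \inf_{P\in\mathcal H}\ \sum_i w_iK(F_i,P_i). \tag{0.1}$$

Here $K$ is the Kullback–Leibler divergence and $w$ ranges over the sampling proportions. This always gives a lower bound. Its attainment has been proved under regularity conditions, for example by J. Kiefer and J. Sacks [14], A. Garivier and E. Kaufmann [7], S. Agrawal, S. Juneja and P. Glynn [1], and S. Agrawal and A. Ramdas [2]. Classification on finite alphabets is treated in [8], [9] and [19], and by means of a trained classifier in [13].

The closest general result is that of A. Ram and A. Ramdas [24], for one population. They express the best rate at which evidence can grow against an arbitrary hypothesis as a limit in $n$ of divergences from the bipolar of its $n$-fold products. They show that this limit can be smaller than (0.1), and that the two agree under weak lower semicontinuity.

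For fixed samples on a finite alphabet, the method of W. Hoeffding [11] shows that the minimax error exponent is the radius at which the divergence neighborhoods of the hypotheses first meet. G. Tusnády [25] and O. Zeitouni and M. Gutman [26] carried the method to general spaces, with restrictions on the hypotheses or on the notion of optimality. Without restrictions, the least favorable pair of distributions does not determine the exponent [21]. The general results of L. Le Cam and L. Schwartz [18], and the recent ones in [3] and [17], concern the existence of tests or express the risk through convex hulls.

The present work answers both questions with no regularity conditions. Chapter I proves a large deviation inequality that is uniform over all distributions. Chapter II shows that (0.1) is exact for every classifiable problem once $\mathcal H$ is replaced by a certain hull (Theorem 2.2). The resulting formula involves only divergences between distributions of single observations, and no convex hull is taken. Chapter III shows that Hoeffding's description holds for arbitrary hypotheses if "meet" is replaced by "cease to be finitely distinguishable" (Theorem 3.1). Thus the qualitative notion studied in [12] and [15] also determines the best possible efficiency.

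# CHAPTER I

# A Uniform Large Deviation Inequality

## 1.1 Introduction and Summary.

Sections 1.2 and 1.3 give the setting and the standard facts that we use. Section 1.4 bounds the probability that a U-statistic is large. The bound has the exponent of Sanov's theorem, and its remainder does not depend on the distributions, on the sample space, or on the kernel except through its degree.

For a fixed distribution, large deviations of U-statistics were obtained by P. Eichelsbacher and U. Schmock [6]. Our proof conditions on the rare event, as in I. Csiszár [5]. It then reveals a few observations in order to make the others nearly independent, a device due to A. Montanari [20] and to P. Raghavendra and N. Tan [23].

## 1.2 Definitions and Notations.

Populations $\pi_0,\dots,\pi_p$, $p\ge0$, yield independent observations in a measurable space $(\mathcal X,\mathcal A)$. A *state* is a vector $F=(F_0,\dots,F_p)$ of probability measures. A *substate* is a vector of measures, each of mass at most one.

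A *problem* consists of disjoint nonempty sets of states $\mathcal G_1,\dots,\mathcal G_k$, $k\ge2$, decision $j$ being correct on $\mathcal G_j$. Put

$$\Theta=\bigcup_j\mathcal G_j,\qquad \mathcal H_j=\Theta\setminus\mathcal G_j .$$

The classification problem $C(\Omega)$ of [15] is the case $p=k$ and

$$\mathcal G_j=\{F: F_0\sim F_j,\ (F_1,\dots,F_k)\in\Omega\}.$$

Here $\sim$ is equality or another equivalence relation, and $\Omega$ is any set of vectors of pairwise inequivalent distributions. Populations that may not be sampled are deleted from the state.

Let $\mathcal B$ be a finite set of nonzero vectors of nonnegative integers, called *batches*, such that every population occurs in some batch. At each step a sequential rule either stops and decides, or chooses $b\in\mathcal B$ and takes $b_i$ new observations from each $\pi_i$. Rules are measurable and may be randomized. Taking the unit vectors as batches gives *free sampling*. Taking only $(1,\dots,1)$ gives *vector sampling*.

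Write $|b|=\sum b_i$. Let $W$ be the set of probability vectors with positive coordinates that are nonnegative combinations of batches. The total number of observations is $N$.

**Definition 1.1.** An *α-rule* is a rule which, under every state in $\Theta$, stops with probability one and errs with probability at most α. The problem is *classifiable* if α-rules exist for all $\alpha>0$.

We always take $\alpha\le1/4$ and write $L=\log(1/\alpha)$.

A *kernel* is a measurable function $\varphi:\mathcal X^{m_0}\times\dots\times\mathcal X^{m_p}\to[0,1]$, with $m_i\ge0$. For a substate $R$ put

$$R\varphi=\int\varphi\,d(R_0^{m_0}\times\dots\times R_p^{m_p}).$$

When only states are involved we may add idle arguments so that all $m_i$ equal some $m\geq1$, the *degree*.

**Definition 1.2.** For a family $\Phi$ of kernels, the *Φ-topology* is the weakest one making $R\mapsto R\varphi$ continuous for all $\varphi\in\Phi$. When no family is named, all kernels are meant. This is the topology of [18], extended to substates.

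For a probability measure $Q$ and a measure $R$ of mass at most one, let $K(Q,R)=\int\log(dQ/dR)\,dQ$ if $Q\ll R$, and $K(Q,R)=\infty$ otherwise. For vectors, put

$$K_w(Q,R)=\sum_i w_iK(Q_i,R_i).$$

Finally, let $\psi$ have degree $m$, and let $b$ be a vector of positive integers. Given samples of sizes $nb_0,\dots,nb_p$ with $n\ge m$, let $\bar\psi_n$ be the average of $\psi$ over all ordered choices of $m$ distinct observations from each sample.

## 1.3 Some Known Results.

We use the chain rule, the data processing inequality, and Pinsker's inequality $K\ge2d^2$, where $d$ is total variation distance. For these and the next two facts see [22].

The variational formula

$$K(Q,R)=\sup_f\Big\{\int f\,dQ-\int e^f\,dR+1\Big\}, \tag{1.1}$$

taken over bounded measurable $f$, shows that $K$ is nonnegative, convex, nonincreasing in $R$, and jointly lower semicontinuous under setwise convergence. For probability measures, $K$ is also the supremum of its values on finite partitions drawn from any algebra that generates $\mathcal A$.

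The statistic $\bar\psi_n$ is an average of means of $\lfloor n/m\rfloor$ independent terms. Hence, by Hoeffding [10, Section 5], under a state $F$ each of the events $\bar\psi_n\ge F\psi+1/12$ and $\bar\psi_n\le F\psi-1/12$ has probability at most

$$\exp(-\lfloor n/m\rfloor/72). \tag{1.2}$$

## 1.4 The Inequality.

**Theorem 1.1.** Let $\psi$ have degree $m$, let $b$ be a vector of positive integers, and let $0<\rho<\infty$. Suppose the state $P$ satisfies

$$\sum_i b_iK(Q_i,P_i)\ge\rho\quad\text{for every state }Q\text{ with }Q\psi>1/4 .$$

Then, for all $n\ge m$,

$$\Pr{}_P[\bar\psi_n\ge1/2]\le\exp(-n\rho+\kappa\sqrt n),$$

where $\kappa$ depends only on $p$, $m$ and $\rho$.

**Proof:** Put $T=\lfloor\sqrt n\rfloor$. By enlarging $\kappa$, we may assume that

$$(p+1)m^2T/n\le1/8,\qquad T\ge64m\rho .$$

Write the probability in question as $e^{-\Lambda}$. We may assume $\Lambda\le n\rho$.

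Let $\nu$ be the law of the observations conditioned on $\bar\psi_n\ge1/2$. It is exchangeable within each sample, and its divergence from the original product law is $\Lambda$. It has a bounded density with respect to that law, so the conditional distributions below exist by Fubini's theorem. All expectations are taken under $\nu$.

For $t<n$, let $Z_t$ consist of the first $t$ observations of each sample. Let $Q_i^{(t)}$ be the conditional law, given $Z_t$, of any later observation in sample $i$. Put

$$a_i(t)=E\,K(Q_i^{(t)},P_i).$$

Let $X$ be an observation in sample $i$ and $V$ a collection of other observations. By convexity, $E\,K(\mathcal L(X\mid V),P_i)$ increases with $V$. It is therefore at least $a_i(t)$ when $V\supset Z_t$. It is at most $a_i(t)$ when $V\cup\{X\}\subset Z_t$, since $X$ may then be exchanged with observation $t+1$ of its sample.

Apply the chain rule, listing $Z_t$ first. The first comparison gives

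$$\Lambda\ge\sum_i(nb_i-t)a_i(t)\ge(n-t)\sum_i b_ia_i(t). \tag{1.3}$$

Let $\nu_t$ be the conditional law, given $Z_t$, of the next $m$ observations of each sample. For $t+m<n$, the chain rule and the second comparison give

$$E\,K\Big(\nu_t,\prod_iP_i^m\Big)\le m\sum_ia_i(t+m).$$

The one-observation marginals of $\nu_t$ are the $Q_i^{(t)}$. So the left side equals $\varepsilon_t+m\sum_ia_i(t)$, where

$$\varepsilon_t=E\,K\Big(\nu_t,\prod_i(Q_i^{(t)})^m\Big).$$

Sum over $t=0,m,\dots,(T-1)m$. The terms telescope, and (1.3) yields

$$\sum_t\varepsilon_t\le m\sum_ia_i(Tm)\le \frac{m\Lambda}{n-Tm}\le2m\rho .$$

Fix one of these $t$ with $\varepsilon_t\le2m\rho/T$. By the inequalities of Pinsker and Markov,

$$\Big|\int\psi\,d\nu_t-Q^{(t)}\psi\Big|<1/8 \tag{1.4}$$

with probability at least $1-64m\rho/T$.

By exchangeability, $\int\psi\,d\nu_t$ is the conditional expectation of the U-statistic formed from the observations outside $Z_t$. The fraction of the terms of $\bar\psi_n$ that involve $Z_t$ is at most $(p+1)mt/n\le1/8$. Since $\bar\psi_n\ge1/2$ under $\nu$, we get $\int\psi\,d\nu_t\ge3/8$ almost surely.

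Thus (1.4) implies $Q^{(t)}\psi>1/4$, and the hypothesis applies to $Q^{(t)}$. From (1.3),

$$\Lambda\ge(n-Tm)\,\rho\,(1-64m\rho/T)\ge n\rho-\kappa\sqrt n. \qquad\square$$

# CHAPTER II

# Optimal Sequential Classification Rules

## 2.1 Introduction and Summary.

Section 2.2 defines the corrected form $I(F)$ of Chernoff's number. Section 2.3 constructs a class of rules and proves that it is asymptotically complete. The main theorem follows in Section 2.4. Section 2.5 treats classification with unrestricted alternatives, and Section 2.6 gives counterexamples to simpler statements.

## 2.2 The Hull of a Hypothesis.

**Definition 2.1.** The *hull* $\mathcal H^*$ of a set of states $\mathcal H$ is the closure, among substates, of

$$\{R:\ \text{for some }P\in\mathcal H,\ R_i\le P_i\text{ for all }i\}.$$

For $F\in\mathcal G_j$, put

$$I(F)=\sup_{w\in W}\ \inf_{R\in\mathcal H_j^*}K_w(F,R).$$

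Measures of mass less than one also occur in the bipolar used by M. Larsson, A. Ramdas and J. Ruf [16]. The bipolar is convex, whereas $\mathcal H^*$ in general is not.

For a family $\Phi$ of kernels and $F\in\mathcal G_j$, we also define

$$J_\Phi(F)=\sup_{w\in W}\ \sup_{U}\ \inf_{Q\in U,\,P\in\mathcal H_j}K_w(Q,P),$$

where $U$ ranges over the Φ-open sets of states containing $F$. This increases with $\Phi$. We show that it equals $I(F)$ when $\Phi$ contains all kernels.

**Lemma 2.1.** Let $Q^{(a)}\to F$ be a convergent net of states, and let $M\ge1$. Let $R^{(a)}$ be substates with $R_i^{(a)}\le MQ_i^{(a)}$, and suppose that $R_i(A)=\lim_aR_i^{(a)}(A)$ exists for all $i$ and $A$. Then $R$ is a substate and $R^{(a)}\to R$.

**Proof:** Each $R_i$ is finitely additive and bounded by $MF_i$, so it is countably additive.

Let $\varphi$ be a kernel with $s$ arguments. Choose a kernel $\varphi'$ which is a finite linear combination of indicators of rectangles and satisfies $F|\varphi-\varphi'|<\epsilon$. Then $R^{(a)}\varphi'\to R\varphi'$. Moreover,

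$$R^{(a)}|\varphi-\varphi'|\le M^sQ^{(a)}|\varphi-\varphi'|\to M^sF|\varphi-\varphi'|<M^s\epsilon,$$

and $R|\varphi-\varphi'|<M^s\epsilon$. Let $\epsilon\to0$. □

**Lemma 2.2.** For any state $F$, any set of states $\mathcal H$ and any $w\in W$,

$$\sup_{U\ni F,\ U\text{ open}}\ \inf_{Q\in U,\,P\in\mathcal H}K_w(Q,P)=\inf_{R\in\mathcal H^*}K_w(F,R). \tag{2.1}$$

**Proof:** Suppose the left side is $r<\infty$. There are nets $Q^{(a)}\to F$ and $P^{(a)}\in\mathcal H$ with finite divergences and $\limsup K_w(Q^{(a)},P^{(a)})\le r$.

Fix $M\ge1$. For each $a$ and $i$, let $g$ be the density, with respect to $Q_i^{(a)}$, of the absolutely continuous part of $P_i^{(a)}$. Put $dR_i^{(a)}=\min(g,M)\,dQ_i^{(a)}$. Then $R_i^{(a)}\le P_i^{(a)}$, and

$$K(Q_i^{(a)},R_i^{(a)})-K(Q_i^{(a)},P_i^{(a)})=\int\log^+(g/M)\,dQ_i^{(a)}\le1/M .$$

By Tychonoff's theorem, some subnet of $R^{(a)}$ converges on all sets. Its limit $R$ belongs to $\mathcal H^*$ by Lemma 2.1. By (1.1), $K_w(F,R)\le r+1/M$. Hence the right side of (2.1) is at most $r$.

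Conversely, let $R\in\mathcal H^*$ have $K_w(F,R)<\infty$. Take $R^{(a)}\to R$ with $R_i^{(a)}\le P_i^{(a)}$ and $P^{(a)}\in\mathcal H$. Put $f_i=\min(dF_i/dR_i,M)$. Let $F_i^{[M]}$ and $Q_i^{(a)}$ be the probability measures proportional to $f_i\,dR_i$ and $f_i\,dR_i^{(a)}$. The latter is defined for all sufficiently late $a$.

Since the $f_i$ are bounded, $Q^{(a)}\to F^{[M]}$. Also,

$$K(Q_i^{(a)},P_i^{(a)})\le K(Q_i^{(a)},R_i^{(a)})=\frac{\int f_i\log f_i\,dR_i^{(a)}}{\int f_i\,dR_i^{(a)}}-\log\int f_i\,dR_i^{(a)},$$

and the right side tends to $K(F_i^{[M]},R_i)$.

As $M\to\infty$, we have $F^{[M]}\to F$ in total variation, and $K_w(F^{[M]},R)\to K_w(F,R)$ by dominated convergence. Any open $U\ni F$ contains $F^{[M]}$ for large $M$, and then contains $Q^{(a)}$ for late $a$. So the left side of (2.1) is at most $K_w(F,R)$. □

## 2.3 An Asymptotically Complete Class.

We first describe neighborhoods by single kernels.

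**Lemma 2.3.** For each $\Phi$ there is a family $\Psi$ of kernels, countable if $\Phi$ is, with the following property. If $U$ is a Φ-open set of states and $F\in U$, then some $\psi\in\Psi$ satisfies

$$F\psi>3/4,\qquad\{Q:Q\psi>1/4\}\subset U .$$

**Proof:** Take $\varphi_1,\dots,\varphi_s\in\Phi$ and rationals $c_1,\dots,c_s$ and $\epsilon>0$. Estimate each $Q\varphi_l$ by a mean over $\lfloor s/\epsilon^2\rfloor+1$ disjoint groups of observations. By Chebyshev's inequality, under any state all $s$ errors are less than $\epsilon$ with probability greater than $3/4$. Let $\psi$ be the indicator that each estimate is within $2\epsilon$ of its $c_l$, and let $\Psi$ consist of all such $\psi$.

Given $F\in U$, choose the $\varphi_l$ and $\epsilon$ so that $U$ contains every $Q$ with $\max_l|Q\varphi_l-F\varphi_l|<4\epsilon$. Choose $|c_l-F\varphi_l|<\epsilon$. Then $F\psi>3/4$. If $Q\psi>1/4$, some outcome has $\psi=1$ and all errors less than $\epsilon$, so $Q\in U$. □

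The rule in the next lemma begins with a small pilot sample, as in [14].

**Lemma 2.4.** Let $\Phi$ be countable, with $J_\Phi>0$ on $\Theta$. Then there are α-rules such that, for every $F\in\Theta$, $E_FN<\infty$ and

$$\limsup_{\alpha\to0}E_FN/L\le1/J_\Phi(F).$$

**Proof:** A *trial* is a quadruple $(j,\psi,b,\rho)$. Here $\psi\in\Psi$ has some degree $m$, the vector $b$ is a sum of batches with all coordinates positive, and $\rho>0$ is rational. We require that, for some $n_0\ge m$,

$$\Pr{}_P[\bar\psi_n\ge1/2]\le e^{-n\rho}\quad\text{for all }P\in\mathcal H_j,\ n\ge n_0 . \tag{2.2}$$

The *rate* of the trial is $\rho/|b|$. A state $F$ *fits* the trial if $F\psi>3/4$. There are countably many trials. Number them $c=1,2,\dots$, and let $m,n_0,b,\rho$ refer to the trial under discussion.

We claim that if $F\in\mathcal G_j$ and $0<r<J_\Phi(F)$, then $F$ fits a trial of rate greater than $r$. Choose $w$, $U$ and a finite $r'>r$ with $K_w\ge r'$ on $U\times\mathcal H_j$. Take $\psi$ from Lemma 2.3. Choose $\lambda<1$ with $\lambda r'>r$, and then, by rational approximation, a sum of batches $b$ with $b_i/|b|\ge\lambda w_i$ for all $i$. Theorem 1.1 applies to every $P\in\mathcal H_j$ with the exponent $\lambda r'|b|$ and the same $\kappa$. So (2.2) holds for any rational $\rho$ strictly between $r|b|$ and $\lambda r'|b|$. This proves the claim.

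To *run* a trial with size $n$ is to take fresh samples of sizes $nb_i$, and to stop with decision $j$ if $\bar\psi_n\ge1/2$. Let $S$ be the set of trials $c$ for which

$$\max(c,\ n_0|b|,\ |b|/\rho)\le L^{1/5}.$$

The rule has three stages.

a) For each $c\in S$, compute $\bar\psi_n$ with $n=m\lceil\sqrt L\rceil$, without stopping. Retain $c$ if $\bar\psi_n>2/3$.

b) If any trial was retained, run one of largest rate, with size
$$n=\max\{n_0,\ m\lceil\sqrt L\rceil,\ \lceil(L+1)/\rho\rceil\}.$$

c) If the rule has not stopped, perform rounds $t=1,2,\dots$. In round $t$, run each trial $c\le t$ with size $n=\lfloor2^{t-c}L/|b|\rfloor$, provided that $n\ge n_0$ and $n\rho\ge L+t+c$.

By (2.2), the probability of a wrong decision is at most

$$\alpha e^{-1}+\alpha\sum_{t,c\ge1}e^{-t-c}<\alpha .$$

Now fix $F$ and a trial $c_0$ that it fits, of rate $r_0$. Round $t$ uses at most $2^tL$ observations. There is a $t_0$, not depending on α, such that in each round $t\ge t_0$ the trial $c_0$ is eligible and, by (1.2), fails to stop with probability at most $1/4$. So stage c), if entered, has expected cost at most

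$$L\sum_t2^t4^{-(t-t_0)^+}=O(L).$$

In particular $E_FN<\infty$, and we have an α-rule.

Stage a) costs $O(L^{9/10})$. By (1.2), outside an event of probability at most $2L^{1/5}e^{-\sqrt L/72}$, all its estimates err by less than $1/12$. Stage b) always costs $O(L^{6/5})$, so the exceptional event contributes $o(L)$ to $E_FN$.

Suppose α is so small that $c_0\in S$, and that the exceptional event does not occur. Then $c_0$ is retained. The trial chosen in b) therefore has rate at least $r_0$, and it has $F\psi>7/12$. It costs at most $(L+1)/r_0+O(L^{7/10})$, and it fails to stop with probability at most $e^{-\sqrt L/72}$. Hence $E_FN\le L/r_0+o(L)$. The claim above completes the proof. □

**Lemma 2.5.** For every α-rule there is a countable $\Phi$ such that, for all $F\in\Theta$, $J_\Phi(F)>0$ and

$$E_FN\ge\frac{(1-\alpha)L-\log2}{J_\Phi(F)} . \tag{2.3}$$

**Proof:** List the observations of each batch in a fixed order. Let $N_i$ be the number of observations taken from $\pi_i$, and $N_{im}$ the number of these among the first $m$ taken in all. Let $A_{jm}$ be the event that the rule decides $j$ with $N\le m$.

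Both $\Pr_Q[A_{jm}]$ and $E_QN_{im}/m$ have the form $Q\varphi$ for kernels of degree $m$. Let $\Phi$ consist of all these kernels.

Let $P\in\mathcal H_j$, and let $Q$ be any state with all $K(Q_i,P_i)$ finite. Apply the chain rule to the record of the first $m$ observations, and then the data processing inequality to the event $A_{jm}$. Since $\Pr_P[A_{jm}]\le\alpha$, we obtain the standard bound

$$\sum_i(E_QN_{im})K(Q_i,P_i)\ge \Pr{}_Q[A_{jm}]\,L-\log2 . \tag{2.4}$$

Fix $F\in\mathcal G_j$ and $\eta>0$. For large $m$, the Φ-open set

$$U_1=\{Q:\Pr{}_Q[A_{jm}]>1-\alpha-\eta\}$$

contains $F$. We have $N_{im}\le m$, and $(1-\alpha-\eta)L>\log2$ for small $\eta$. So (2.4) gives $J_\Phi(F)>0$.

For (2.3) we may assume that $E_FN$ and $J_\Phi(F)$ are finite. Let $u$ be the sum of all batches, and put $v_i=E_FN_i+\eta u_i$. Then $v/|v|\in W$. The set

$$U=\{Q\in U_1:E_QN_{im}<v_i\text{ for all }i\}$$

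is Φ-open and contains $F$. By (2.4),

$$|v|\,J_\Phi(F)\ge(1-\alpha-\eta)L-\log2 .$$

Let $\eta\to0$. □

**Theorem 2.1.** A problem is classifiable if, and only if, $J_\Phi>0$ on $\Theta$ for some countable $\Phi$. Moreover, given any sequence of $\alpha_l$-rules with $\alpha_l\to0$ and sample sizes $N^{(l)}$, there is such a $\Phi$ for which

$$\liminf_{l\to\infty}\frac{E_FN^{(l)}}{\log(1/\alpha_l)}\ge\frac1{J_\Phi(F)}\quad\text{for all }F\in\Theta .$$

Thus the rules of Lemma 2.4 form an asymptotically complete class.

**Proof:** Combine Lemmas 2.4 and 2.5. For a sequence of rules, take the union of the families supplied by Lemma 2.5. □

## 2.4 The Least Expected Sample Size.

Call a set of states *separable* if it is separable for the metric $\sum_id(F_i,F_i')$. Every countable set is separable. So is every dominated set when $\mathcal A$ is countably generated, and in particular every set of vectors of densities on a Euclidean space.

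**Theorem 2.2.**

a) If the problem is classifiable, then $I>0$ on $\Theta$, and every α-rule satisfies
$$E_FN\ge\frac{(1-\alpha)\log(1/\alpha)-\log2}{I(F)}\quad\text{for all }F\in\Theta .$$

b) If the problem is classifiable and $\Theta_0\subset\Theta$ is separable, there are α-rules for which
$$\lim_{\alpha\to0}\frac{E_FN}{\log(1/\alpha)}=\frac1{I(F)}\quad\text{for all }F\in\Theta_0 ,$$
where $1/\infty=0$.

c) If $\Theta$ is separable, the problem is classifiable if, and only if, each $\mathcal G_j$ is disjoint from the closure of $\mathcal H_j$.

**Proof:** By Lemma 2.2, $J_\Phi\le I$ for every $\Phi$. So a) follows from Lemma 2.5.

For b), fix $j$ and a rational $r>0$. Suppose $F\in\Theta_0\cap\mathcal G_j$ has $I(F)>r$. By Lemma 2.2, there are $w\in W$ and an open $U\ni F$, defined by finitely many kernels, with $K_w\ge r$ on $U\times\mathcal H_j$. These sets $U$ are open in total variation. By the Lindelöf property, countably many of them cover all such $F$.

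Collecting their kernels over all $j$ and $r$ gives a countable $\Phi$ with $J_\Phi=I$ on $\Theta_0$. This step does not use classifiability. Enlarge $\Phi$ by means of Theorem 2.1, so that $J_\Phi>0$ on all of $\Theta$. Lemma 2.4 and a) now give b).

For c), the preceding paragraph with $\Theta_0=\Theta$ and Theorem 2.1 show that classifiability is equivalent to $I>0$ on $\Theta$. If $F\in\mathcal G_j$ lies in the closure of $\mathcal H_j$, then $I(F)=0$. If it does not, Lemma 2.3 gives a $\psi$, of degree $m$ say, with $F\psi>3/4$ and $P\psi\le1/4$ on $\mathcal H_j$. By Pinsker's inequality, $m\sum_iK(Q_i,P_i)\ge1/8$ whenever $Q\psi>1/2$ and $P\in\mathcal H_j$. Hence $I(F)>0$ by Lemma 2.2. □

For matching up to equivalence, Theorem 1.18 of [15] assumes a uniformly consistent distance that vanishes exactly on equivalent pairs. For separable families we can give the exact condition.

**Corollary.** Let $\mathcal F$ be a family of distributions that is separable in total variation. Let $\sim$ be an equivalence relation on $\mathcal F$ with at least two classes, and let $\Omega$ consist of all inequivalent pairs. Then $C(\Omega)$ is classifiable if, and only if, $\{(G,H):G\sim H\}$ is closed in $\mathcal F\times\mathcal F$ for the topology of Definition 1.2.

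**Proof:** If the relation is closed, then $\{F_0\not\sim F_2\}$ is relatively open, contains $\mathcal G_1$ and misses $\mathcal G_2$. The same holds with the indices interchanged, so c) applies.

Conversely, suppose $(G_a,H_a)\to(G,H)$ with $G_a\sim H_a$ and $G\not\sim H$. For each $a$, either $H_a\not\sim G$ or $G_a\not\sim H$. By symmetry and passage to a subnet, assume the former. The states $(G_a,G,H_a)\in\mathcal G_2$ then converge to $(G,G,H)\in\mathcal G_1$, by Fubini's theorem. By c), the problem is not classifiable. □

## 2.5 Classification with Unrestricted Alternatives.

The set of all distributions on a Euclidean space is not separable, but a uniformly optimal rule still exists. For $x,y>0$ put

$$S(x,y;G,H)=xK(G,M)+yK(H,M),\qquad M=\frac{xG+yH}{x+y}.$$

**Theorem 2.3.** Let $\mathcal A$ be countably generated, let $\sim$ be equality, and let $\Omega$ consist of all vectors of $k$ distinct distributions. Then $C(\Omega)$ is classifiable, and for $F\in\mathcal G_j$,

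$$I(F)=\sup_{w\in W}\ \min_{1\le i\le k,\ i\ne j}S(w_0,w_i;F_0,F_i). \tag{2.5}$$

One family of α-rules satisfies $E_FN\sim\log(1/\alpha)/I(F)$ for every $F\in\Theta$.

**Proof:** Fix $w$ and $i\ne j$. Replace $F_0$ and $F_i$ by their mixture with weights proportional to $w_0$ and $w_i$. The resulting state lies in $\mathcal G_i$ unless the mixture equals another alternative. In that case a small change of the weights shows that it lies in the closure of $\mathcal G_i$. So $I(F)$ is at most the right side of (2.5).

Let $\Phi$ consist of the indicators of a countable generating algebra, applied to each population. The identity

$$xK(G,P_0)+yK(H,P_0)=S(x,y;G,H)+(x+y)K(M,P_0)$$

gives $K_w(Q,P)\ge S(w_0,w_i;Q_0,Q_i)$ for all $P\in\mathcal G_i$. The last expression is the supremum of its values on finite partitions from the algebra, and each of these is Φ-continuous in $Q$. Hence $J_\Phi(F)$ is at least the right side of (2.5), which is positive and finite. So $J_\Phi=I$, and Lemma 2.4 and Theorem 2.2 a) apply. □

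Take $k=2$, with alternatives $G$ and $H$. Under free sampling, (2.5) becomes

$$I(F)=C(G,H)=\sup_{0<t<1}S(t,1-t;G,H).$$

This is the Shannon capacity of the channel with output distributions $G$ and $H$. The supremum in (2.5) is approached by giving vanishing weight to the population that matches $\pi_0$. Under vector sampling, $I(F)=\tfrac23S(\tfrac12,\tfrac12;G,H)$. So even the best vector-sampling rule has asymptotic efficiency at most $2/3$.

## 2.6 Counterexamples.

Let $\lambda$ be the uniform distribution on $[0,1]$, and let $A_n$ be the set of points whose $n$th binary digit is zero. For every $G\ll\lambda$ and every Borel set $B$, we have $G(B\cap A_n)\to G(B)/2$.

a) *Formula (0.1) can fail in a dominated classification problem.* Let $\Omega$ consist of all pairs of densities on $[0,1]$ with $d(G,H)\ge\Delta$, where $0<\Delta\le1$. Use free sampling, and let $F=(G,G,H)$. For a mixture $M$ of $G$ and $H$, the states

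$$\big(M(\cdot\mid A_n),\ G(\cdot\mid A_n^c),\ M(\cdot\mid A_n)\big)$$

belong to $\mathcal G_2$ for large $n$. They converge to $(M,G,M)$ by Lemma 2.1. Comparison with Theorem 2.3 gives $I(F)=C(G,H)$, so knowledge of $\Delta$ saves nothing to first order. When $\Delta=1$, we have $I(F)=\log2$. But (0.1) is then infinite, because $G$ cannot be absolutely continuous with respect to two mutually singular measures.

b) *Closing the hypothesis itself is not enough.* Take one population, $\mathcal G_1=\{\lambda\}$, and let $\mathcal G_2$ consist of the measures $\frac12\lambda(\cdot\mid A_n)+\frac12\delta_{n+1}$, $n\ge1$. This set is closed, since any further limit would give mass $1/2$ to $\{2,3,\dots\}$ and mass zero to each of its points. The divergence of $\lambda$ from each member is infinite. The hull, however, contains $\lambda/2$, and all its members give $[0,1]$ mass at most $1/2$. So $I(\lambda)=\log2$.

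c) *Kernels of one argument are not enough.* Let $\mathcal G_1=\{\lambda\}$, and let $\mathcal G_2$ consist of the uniform distributions on all sets $\{x+l/n \bmod 1:1\le l\le n\}$. The Riemann sums of a bounded measurable function converge to its integral in $L_2$ as functions of $x$. So $\lambda$ lies in the setwise closure of $\mathcal G_2$. Yet $R^2\{(x,y):x-y\text{ is irrational}\}=0$ throughout the hull, and hence $I(\lambda)=\infty$.

d) *Separability cannot be dropped from Theorem 2.2 b).* Let $\mathcal X=\{0,1\}^{[0,1]}$ with the product σ-field, and let $\mathcal G_1$ contain only fair coin tossing. For $0<s\le1$, obtain $F^{(s)}$ from it by setting coordinates $0$ and $s$ equal to one, and let $\mathcal G_2=\{F^{(s)}\}$. The problem is classifiable through coordinate $0$, and $I(F^{(s)})=2\log2$. A countable $\Phi$ ignores some coordinate $s>0$, and then $J_\Phi(F^{(s)})\le\log2$. By Theorem 2.1, no sequence of rules is optimal at every state.

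# CHAPTER III

# The Minimax Error Exponent for Fixed Samples

## 3.1 Introduction and Summary.

Fix a vector $b$ of positive integers, and put $w=b/|b|$. Let $\alpha_n$ be the infimum, over rules based on samples of sizes $nb_i$, of the supremum over $\Theta$ of the error probability. Section 3.2 proves that $\alpha_n$ always has an exponent and identifies it. Section 3.3 returns to the comparison between two-sample and three-sample rules.

## 3.2 The Exponent.

Sets of states $\mathcal S_1,\dots,\mathcal S_k$ are *finitely distinguishable* [12], [15] if the following holds. For every $\epsilon>0$ there are kernels $\psi_1,\dots,\psi_k$, of a common degree and with sum one, such that $Q\psi_j\ge1-\epsilon$ for all $Q\in\mathcal S_j$. Define

$$\mathcal G_j(r)=\{Q:K_w(Q,P)\le r\text{ for some }P\in\mathcal G_j\},$$

$$e(w)=\sup\{r>0:\mathcal G_1(r),\dots,\mathcal G_k(r)\text{ are finitely distinguishable}\},$$

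with $\sup\emptyset=0$.

A bound on the divergence does not give a uniform law of large numbers for the log-likelihood ratio. The next proof avoids this difficulty by allowing the rule to disregard a small fraction of the data.

**Lemma 3.1.** Let $0<r<s<\infty$. If $\alpha_n\le e^{-n|b|s}$ for infinitely many $n$, then the sets $\mathcal G_j(r)$ are finitely distinguishable.

**Proof:** Put $r'=|b|r$ and $s'=|b|s$. Call a group of $b_i$ observations from each $\pi_i$ a *block*. For each of the given $n$ there is a rule on $n$ blocks with error at most $2e^{-ns'}$. Selecting its most probable decision gives a nonrandomized rule $\chi_n$ with error at most $4e^{-ns'}$.

Let $h$ be the binary entropy function. Choose $B>0$, and then $0<\tau<1/4$, so that

$$h(2\tau)+r'+2e^{-B}+2\tau B<(1-2\tau)s' . \tag{3.1}$$

Put $M=2(r'+1)/\tau$ and $n'=\lceil n/(1-2\tau)\rceil$.

Given blocks $Y_1,\dots,Y_{n'}$, call decision $j$ *supported* if there is an index set $V$, with $|V|\ge(1-\tau)n'$, such that $\chi_n(Y_T)=j$ for every $T\subset V$ of size $n$. Here $Y_T$ is listed in increasing order of the indices. Any two such sets $V$ have at least $n$ indices in common, so at most one decision is supported. The new rule makes the supported decision if there is one, and decision 1 otherwise.

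Let $Q\in\mathcal G_j(r)$, with $K_w(Q,P)\le r$ and $P\in\mathcal G_j$. Let $\ell$ be the log-likelihood ratio of one block under $Q$ and $P$. Then $E_Q\ell\le r'$ and $E_Qe^{-\ell}\le1$. It follows that $E_Q\ell^+\le r'+1$, and so $\Pr_Q[\ell>M]\le\tau/2$.

Let $\tilde\ell$ be $\ell$ truncated to $[-B,M]$. Since $\tilde\ell\le\ell+e^{-B-\ell}$, we have $E_Q\tilde\ell\le r'+e^{-B}$.

Take $V=\{t:\ell(Y_t)\le M\}$. By Chebyshev's inequality, with $Q$-probability tending to one uniformly in $Q$ and $P$,

$$|V|\ge(1-\tau)n',\qquad\sum_{t\le n'}\tilde\ell(Y_t)\le n'(r'+2e^{-B}). \tag{3.2}$$

On this event, every $T\subset V$ of size $n$ satisfies

$$\sum_{t\in T}\ell(Y_t)\le x_n:=n'(r'+2e^{-B})+B(n'-n).$$

For a fixed $T$, a change of measure gives

$$\Pr{}_Q\Big[\chi_n(Y_T)\ne j,\ \sum_{t\in T}\ell(Y_t)\le x_n\Big]\le4e^{x_n-ns'} .$$

Hence the probability that (3.2) holds and $j$ is not supported is at most $4\binom{n'}{n}e^{x_n-ns'}$. This tends to zero by (3.1). The new rules therefore have errors tending to zero uniformly on each $\mathcal G_j(r)$. □

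**Theorem 3.1.** For every problem and every $b$,

$$\lim_{n\to\infty}\frac{\log(1/\alpha_n)}{n|b|}=e(w)\in[0,\infty].$$

In particular, if $0<e(w)<\infty$, the least total sample size in these proportions that guarantees error at most α is asymptotic to $\log(1/\alpha)/e(w)$.

**Proof:** By Lemma 3.1, the upper limit is at most $e(w)$.

Suppose the $\mathcal G_j(r)$ are finitely distinguishable, and choose $\psi_1,\dots,\psi_k$ with $\epsilon=1/4$. Decide $j$ if the U-statistic of $\psi_j$ exceeds $1/2$, and decide 1 if none does. Under $P\in\mathcal G_j$, an error requires the U-statistic of $1-\psi_j$ to be at least $1/2$. Every state $Q$ with $Q(1-\psi_j)>1/4$ lies outside $\mathcal G_j(r)$, and so has $K_w(Q,P)>r$. Theorem 1.1 gives

$$\alpha_n\le\exp(-n|b|r+\kappa\sqrt n).$$

So the lower limit is at least $r$, and hence at least $e(w)$. □

## 3.3 Sampling Two Populations or Three.

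Let $D$ be the Kolmogorov distance on a Euclidean space. Let $\Omega$ consist of all pairs with $D(G,H)\ge\Delta$, and let $\sim$ be equality. We show that

$$e(w)=\tfrac12w_0(1-w_0)\Delta^2(1+o(1))\quad\text{as }\Delta\to0 . \tag{3.3}$$

Put $\delta(Q,Q')^2=\sum_iw_iD(Q_i,Q_i')^2$. For $(G,G,H)\in\mathcal G_1$ and $(H',G',H')\in\mathcal G_2$, let $x=D(G,H')$. Both $D(G,G')$ and $D(H,H')$ are at least $\Delta-x$. So the squared distance between the two states is at least

$$w_0x^2+(1-w_0)\big((\Delta-x)^+\big)^2\ge w_0(1-w_0)\Delta^2 .$$

By Pinsker's inequality, $\mathcal G_j(r)$ lies within δ-distance $\sqrt{r/2}$ of $\mathcal G_j$. The two enlarged sets are therefore a positive distance apart when $r<\frac12w_0(1-w_0)\Delta^2$. Since $D$ is uniformly consistent, they are then finitely distinguishable [15, (1.2) and Theorem 1.2].

For the reverse inequality, put $x=(1-w_0)\Delta$ and take two-point distributions with probabilities

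$$(\tfrac12,\ \tfrac12,\ \tfrac12+\Delta)\qquad\text{and}\qquad(\tfrac12+x,\ \tfrac12+x-\Delta,\ \tfrac12+x).$$

Their midpoint has divergence $\frac12w_0(1-w_0)\Delta^2(1+o(1))$ from each. The enlarged sets meet at that radius, which proves (3.3).

The same argument applies when $\pi_2$ is deleted. So the best rule using three equal samples has limiting efficiency $(2/9)/(1/4)=8/9$ relative to the best rule using two, as $\alpha\to0$ and then $\Delta\to0$. This is the value found in [15] for two particular rules and normal distributions. By (3.3), the loss here comes from giving $\pi_0$ one third of the observations instead of one half.

## 3.4 Discussion.

The results are of first order in $\log(1/\alpha)$. The convergence in Chapter II is pointwise in the state, although the error guarantee holds for every α and on all of $\Theta$. Theorem 3.1 concerns sample sizes fixed in advance, and does not cover adaptive allocation of a fixed total. The rules depend on the hypotheses through the choice of kernels, and we make no claim about the cost of computing them.
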